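# CONFIDENCE INTERVALS AFTER MODEL SELECTION IN VALIDATION SAMPLING: A NORMAL THEORY FOR FEW SURROGATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence intervals that condition on a selected model often have infinite expected length. We ask whether surrogate data withheld from the selection step can prevent this when the working model has $q$ parameters and the model of interest has $p>q$. The withheld information then usually does not identify the target. We work in the normal limit of the Chen-Chen estimator, with known covariances and fixed $p$. For every selection rule, and almost every covariance between the estimator and the withheld statistic, the length of the equal-tailed conditional interval has finite moments of all orders below $1+q/2$. One surrogate equation thus suffices for a finite mean. The exponent is sharp: for the asymptotic likelihood-based LASSO tuned by BIC, conditional on its smallest model, no valid interval has a finite moment of order $1+q/2$ on an open set of covariances. As the withheld information vanishes, the expected length grows at most logarithmically for almost every covariance, and this order is attained. For polyhedral selection events we also find the exact exponent.

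**Key words and phrases:** Asymptotic likelihood-based LASSO, data carving, expected length, selective inference, validation sampling.

## 1. Introduction

In a validation study, the variables of interest are measured on a small sample and surrogates are measured on a larger one. Chen and Chen (2000) combined the two through a working model for the surrogates. Leng and Leung (2011) used the combined estimator for variable selection. Their asymptotic likelihood-based LASSO (ALL) builds on Wang and Leng (2007), takes the adaptive weights of Zou (2006), and is tuned by BIC. They compared it with a LASSO that uses the validation sample alone.

In that work the non-validation sample serves to reduce variance, and the standard errors treat the selected model as fixed. But the comparison suggests a second use for this sample. The validation-only estimator is asymptotically the Chen-Chen estimator plus independent noise, so a model chosen from it has been chosen by a randomized rule. Can the cheap sample then pay for inference after selection, with no validation subject set aside?

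Two cases are understood. Without randomization, the conditional intervals of Lee et al. (2016) typically have infinite expected length (Kivaranovic and Leeb (2021)). With data carving (Fithian, Sun and Taylor (2014)) or a randomized response (Tian and Taylor (2018)), the length is bounded (Kivaranovic and Leeb (2024)). The sharp bound is of order $1/\tau$ for noise with a small standard deviation $\tau$. Related methods are given by Rasines and Young (2023), Panigrahi, Fry and Taylor (2024), and Leiner et al. (2025). Neufeld, Perry and Witten (2026) give a review.

The bound of Kivaranovic and Leeb (2024) needs noise in the direction of the target, as is automatic when the noise has full rank. In validation sampling the rank is at most $q$, the number of equations in the working model, and this can be less than the dimension $p$. For example, $q=5$ and $p=8$ in the Cox model simulation of Leng and Leung (2011). To our knowledge, interval length has not been studied in this case. There is the further difficulty that adaptive weights and BIC produce selection events that are not polyhedral.

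We answer the question in the normal limit, with known covariances and fixed $p>q\ge1$. For an arbitrary selection rule and almost every surrogate covariance, the equal-tailed conditional interval has a length with finite moments of all orders below $1+q/2$. Each surrogate equation therefore secures half a moment, and the first one already makes the mean finite. The ALL itself shows that the exponent cannot be raised, whatever valid interval is used. Again for almost every covariance, the expected length is $O(\log(1/\tau))$, in contrast to the worst-case order $1/\tau$ known under full rank.

Section 2 describes the model and Section 3 defines the interval. The main results are in Section 4, and two examples follow in Section 5. Section 6 discusses limitations. The Appendix contains the proofs.

## 2. Background

### 2.1. The Chen-Chen estimator with withheld surrogates

Let the validation and non-validation samples be simple random samples of sizes $n$ and $N$. Let $\hat\beta\in\mathbb R^p$ and $\hat\gamma\in\mathbb R^q$ solve, on the validation sample, the estimating equations for the model of interest and for the working model. Write $D_1,D_2$ for the expected derivatives of the two estimating functions, and $C_{11},C_{12},C_{22}$ for the blocks of their joint covariance matrix.

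For $0\le j\le N$, let $\bar\gamma_j$ solve the working equations on the validation sample pooled with $j$ non-validation subjects. The corresponding Chen-Chen estimator is
$$
\bar\beta_j=\hat\beta-D_1^{-1}C_{12}C_{22}^{-1}D_2(\hat\gamma-\bar\gamma_j).
$$
Suppose that a model is selected from $\bar\beta_{N_1}$, where $0\le N_1<N$, and that inference uses all the data. The choice $N_1=0$ gives validation-only selection. Put
$$
\tau^2=\frac n{n+N_1}-\frac n{n+N},\qquad F=\tau D_1^{-1}C_{12}C_{22}^{-1/2},\qquad
U=\frac{\sqrt n}{\tau}C_{22}^{-1/2}D_2(\bar\gamma_{N_1}-\bar\gamma_N).
$$
Then $\sqrt n\bar\beta_{N_1}=\sqrt n\bar\beta_N+FU$. Under the usual linear expansions, $U$ is asymptotically standard normal and independent of $\bar\beta_N$.

Write $Y=\sqrt n\bar\beta_{N_1}$ and $\bar Y=\sqrt n\bar\beta_N$, and absorb $\sqrt n$ into $\beta$. Our model is the normal limit
$$
\bar Y\sim N(\beta,\Sigma),\qquad U\sim N(0,I_q),\qquad Y=\bar Y+FU\sim N(\beta,\Sigma_0),\tag{2.1}
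$$
where $\bar Y$ and $U$ are independent and $\Sigma=\Sigma_0-FF'$. The model is exact for estimating a mean from jointly normal measurements and surrogates with known covariance.

The matrices $\Sigma_0$ and $F$ are known. We hold $\Sigma_0$ fixed and let $F=\operatorname{Cov}(Y,U)$ range over the $p\times q$ matrices of rank $q$ for which $\Sigma$ is positive definite. Unless stated otherwise, $1\le q<p$.

### 2.2. The ALL with BIC

Let $\mathcal P$ be the set of penalized coordinates. The other coordinates, if any, are always kept. For $\lambda\ge0$, let $b_\lambda$ minimize
$$
(b-Y)'\Sigma_0^{-1}(b-Y)+2\lambda\sum_{j\in\mathcal P}\frac{|b_j|}{|Y_j|}.\tag{2.2}
$$
The tuning parameter is chosen to minimize
$$
\mathrm{BIC}_\lambda=(b_\lambda-Y)'\Sigma_0^{-1}(b_\lambda-Y)+\ell\,\#\{j\in\mathcal P:b_{\lambda j}\ne0\},\tag{2.3}
$$
with ties resolved toward the smaller model. Here $\ell>0$ is a fixed constant. The criterion of Leng and Leung (2011) has this form, with $\ell=n\log(n+N)/(n+N)$. We write $\{Y\in\mathcal E_0\}$ for the event that all penalized variables are dropped.

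## 3. The Conditional Interval

A selection event is an event $\{Y\in\mathcal E\}$, where $\mathcal E\subset\mathbb R^p$ is a Borel set of positive Lebesgue measure. The target is $\theta=\eta'\beta$. The vector $\eta\ne0$ may depend on $\mathcal E$ and $\Sigma_0$, but not on $F$.

Fix $0<\alpha<1/2$. An interval $J=J(Y,U)$, of length $|J|$, is *valid* if
$$
P_\beta(\eta'\beta\in J\mid Y\in\mathcal E)\ge1-\alpha\qquad\text{for all }\beta.
$$

One might try to use only the information that is independent of $Y$. This is carried by $U-F'\Sigma_0^{-1}Y$, which has mean $-F'\Sigma_0^{-1}\beta$. It identifies $\theta$ only if $\Sigma_0\eta$ lies in the column space $\operatorname{col}(F)$. Since $q<p$, this fails for almost every $F$.

We therefore use the construction of Fithian, Sun and Taylor (2014). Let
$$
T=\eta'\bar Y,\qquad\sigma^2=\eta'\Sigma\eta,\qquad\xi=\Sigma\eta/\sigma^2,\qquad Z=\bar Y-\xi T.
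$$
Then $T$, $Z$ and $U$ are independent, and $Y=Z+\xi T+FU$. Put $\pi_z(t)=P(z+\xi t+FU\in\mathcal E)$ and
$$
G(\vartheta)=\frac{\int_{-\infty}^{T}\phi\{(t-\vartheta)/\sigma\}\pi_Z(t)\,dt}{\int_{-\infty}^{\infty}\phi\{(t-\vartheta)/\sigma\}\pi_Z(t)\,dt},
$$
where $\phi$ is the standard normal density.

Given $Z$ and $Y\in\mathcal E$, the variable $G(\theta)$ is uniform on $(0,1)$. The function $G$ is nonincreasing by the monotone likelihood ratio property. Hence
$$
\{\vartheta:\alpha/2\le G(\vartheta)\le1-\alpha/2\}\tag{3.1}
$$
is a valid interval with exact coverage. Its length is denoted by $L$.

## 4. Theoretical Properties

All results refer to model (2.1). The first places no restriction on the selection rule.

**Theorem 1.** (Moments under any selection rule) *Fix $\Sigma_0$, $\mathcal E$ and $\eta$. There is a set $\mathcal Z$ of $q$-dimensional subspaces of $\mathbb R^p$, of uniform measure zero, with the following property. If $\operatorname{col}(F)\notin\mathcal Z$, then for every $\beta$ and every $0<s<1+q/2$,*
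$$
P_\beta(L>x\mid Y\in\mathcal E)=O(x^{-s})\quad\text{as }x\to\infty,\qquad E_\beta(L^s\mid Y\in\mathcal E)<\infty.
$$
*In particular, the conditional expected length is finite.*

A selection rule has finitely many possible models. For almost every $F$ the theorem applies to all of them at once, so the unconditional moments are finite as well.

The next theorem shows that the ALL is a worst case.

**Theorem 2.** (Sharpness) *Let $\mathcal E=\mathcal E_0$. Suppose that $|\mathcal P|\ge q+1$ and $(\Sigma_0\eta)_{\mathcal P}\ne0$. There is a nonempty open set of matrices $F$ such that, for each of them, every valid interval $J$ and every $\beta$,*
$$
\liminf_{x\to\infty}x^{1+q/2}P_\beta(|J|>x\mid Y\in\mathcal E_0)>0.
$$
*Hence $E_\beta(|J|^{1+q/2}\mid Y\in\mathcal E_0)=\infty$. The conclusion also holds with $q=0$, that is, when nothing is withheld.*

The condition on $\eta$ says that $\eta'Y$ is correlated with some penalized coordinate of $Y$. A typical target is the adjusted effect of an unpenalized exposure, after BIC has dropped all the candidate confounders. If the ALL uses all the data, every valid interval for this effect has infinite expected length.

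We next let the withheld information tend to zero.

**Theorem 3.** (Logarithmic growth) *Fix $\Sigma_0$, $\beta$, and a $p\times q$ matrix $F_0$ of rank $q$. Let $F=\tau F_0$ with $\tau\to0$.*

*(a) For any $\mathcal E$ and $\eta$, if $\operatorname{col}(F_0)\notin\mathcal Z$, then*
$$
E_\beta(L\mid Y\in\mathcal E)\le\frac{32(\eta'\Sigma_0\eta)^{1/2}}{\alpha P_\beta(Y\in\mathcal E)}\log\frac1\tau+O(1).
$$

*(b) Let $\mathcal E=\mathcal E_0$ and $(\Sigma_0\eta)_{\mathcal P}\ne0$. There is a $c>0$ such that, for all small $\tau$, every valid interval satisfies $E_\beta(|J|\mid Y\in\mathcal E_0)\ge c\log(1/\tau)$.*

The exponent in Theorem 2 comes from a curved part of the boundary of $\mathcal E_0$, which is created by BIC. For comparison, consider a polyhedral event, such as the event that a LASSO with fixed penalties selects a given model and signs.

Call a nonempty face of a closed polyhedron $\mathcal E$ *unprotected* if it equals $\arg\max_{y\in\mathcal E}v'y$ for some $v$ with $F'v=0$ and $\eta'\Sigma_0v\ne0$. Let $d$ be the smallest codimension of such a face, with $d=\infty$ if there is none.

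**Theorem 4.** (Polyhedral events) *Let $\mathcal E$ be a closed polyhedron with nonempty interior, and suppose that $\Sigma_0\eta\notin\operatorname{col}(F)$. Fix $\beta$. If $d=\infty$, all conditional moments of $L$ are finite. Otherwise $d\le q+1$ and, for every valid $J$ and all large $x$,*
$$
P_\beta(L>x\mid Y\in\mathcal E)\le Cx^{-d},\qquad P_\beta(|J|>x\mid Y\in\mathcal E)\ge cx^{-d},
$$
*where $c$ and $C$ are positive constants. For almost every $F$, $d$ is either $q+1$ or $\infty$.*

**Remark 1.** For almost every $F$, each surrogate equation thus secures a whole moment after polyhedral selection. By Theorem 2, adaptive weights with BIC tuning can cut this to one half. By Theorem 1, no rule can cut it further.

## 5. Examples

### 5.1. A single surrogate equation

Take $p=2$, $\Sigma_0=I$ and $\theta=\beta_1$. Let $F=(f_1,f_2)'$ with $f_2\ne0$, so that the withheld information does not identify $\theta$. Suppose that soft thresholding at $\lambda$ keeps both variables with positive signs. Up to a null set, $\mathcal E=[\lambda,\infty)^2$.

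The vectors with $F'v=0$ are the multiples of $(f_2,-f_1)'$. Theorem 4 gives three cases.

- If $f_1f_2>0$, no face is unprotected, and all moments of $L$ are finite.
- If $f_1f_2<0$, the vertex is unprotected and $d=2$. The length has a finite mean and an infinite variance.
- If $f_1=0$, an edge is unprotected and $d=1$. Every valid interval has infinite expected length.

The last case shows that the exceptional set in Theorem 1 cannot be removed.

### 5.2. Withholding a small part of the surrogate sample

Keep $N_1/n$ fixed, run the ALL on $\bar\beta_{N_1}$, and let $N/N_1$ decrease to one. Then $\tau^2$ is of the order of the withheld fraction $h=(N-N_1)/N$. The covariance matrix used for selection exceeds that of the full Chen-Chen estimator by $FF'=O(h)$.

Outside the exceptional set, Theorem 3 bounds the expected length in the normal model by $O(\log(1/h))$. A loss of order $h$ in the covariance used for selection therefore costs only a logarithm in expected length.

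## 6. Conclusion

In the normal model, and outside a null set of covariances, surrogates withheld from selection give conditional intervals of finite expected length after any selection rule. No validation subject is withheld, and the surrogates need not identify the target.

The results have limits. They concern model (2.1), and convergence in distribution to this model does not by itself carry moments over to finite samples with estimated covariances. The bounds are pointwise in $\beta$, and their constants may be large. A structured working model may fall in the exceptional set, which Theorem 4 lets one check only for polyhedral events. Theorem 2 treats the smallest model, and we have not found the exact exponent for the other models that the ALL can select. Finally, evaluating (3.1) requires the $q$-dimensional normal integral $\pi_Z$, and we report no numerical study.

## Appendix: Proofs

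Replace $Y,\beta,F,\eta$ by $\Sigma_0^{-1/2}Y$, $\Sigma_0^{-1/2}\beta$, $\Sigma_0^{-1/2}F$, $\Sigma_0^{1/2}\eta$, transform $\mathcal E$ accordingly, and rescale $\eta$. We may then assume that $\Sigma_0=I$ and $\|\eta\|=1$, so that $\sigma\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $m=q+1$ and $\mathcal W=\operatorname{col}(F)$. For the upper bounds we assume $\eta\notin\mathcal W$, which excludes a null set of subspaces. Let $\mathcal V=\mathcal W+\mathbb R\eta$, and let $u$ be the unit vector of $\mathcal V$ that is orthogonal to $\mathcal W$ and has $u'\eta>0$. Put
$$
B=[\sigma\xi,\ F],\qquad a=\big((T-\theta)/\sigma,\ U'\big)',\qquad y_0=Z+\xi\theta.
$$
Then $Y=y_0+Ba$, where $a\sim N(0,I_m)$ is independent of $y_0$.

Since $\sigma\xi=(\eta-FF'\eta)/\sigma$, the matrix $B$ maps $\mathbb R^m$ bijectively onto $\mathcal V$. Also $BB'\preceq\Sigma+FF'=I$. Let $\nu\le1$ be the smallest singular value of $B$. We have $u'Bb=(u'\eta/\sigma)b_1$ with $0<u'\eta/\sigma\le1$. Therefore, for $w\in\mathcal V$ and $\delta>0$,
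$$
u'w\ge\delta\quad\text{implies}\quad(B^{-1}w)_1\ge\delta.\tag{A.1}
$$

With $\phi_m$ the $N(0,I_m)$ density,
$$
G(\theta+\sigma x)=\frac{\int_{b_1\le a_1}e^{xb_1}1_{\mathcal E}(y_0+Bb)\phi_m(b)\,db}{\int e^{xb_1}1_{\mathcal E}(y_0+Bb)\phi_m(b)\,db}.\tag{A.2}
$$
Let $L_+$ be the length of the part of (3.1) above $\theta$. If (A.2) is less than $\alpha/2$ at some $x>0$, then $L_+\le\sigma x\le x$. The part below $\theta$ is handled by replacing $\eta$ with $-\eta$. It therefore suffices to bound $L_+$.

For $0<\varepsilon\le1/4$ put $R=\log(1/\varepsilon)$. Let $X_\varepsilon(\mathcal W)$ be the set of $y\in\mathcal E$ with $\|y\|\le R$ for which
$$
\operatorname{vol}_m\{w\in\mathcal V:\ y+w\in\mathcal E,\ \|w\|\le2R,\ u'w\ge\varepsilon\}<\varepsilon^{2m}.\tag{A.3}
$$
These are the points beyond which the section of $\mathcal E$ has almost no volume in the direction $u$.

The first lemma shows that such points are rare for an arbitrary set. For convex bodies, estimates of this kind are familiar from the theory of caps (Bárány and Larman (1988)). The change of variables in the proof is that of Minty (1962).

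**Lemma 1.** *For almost every $\mathcal W$ and every $s<(m+1)/2$, $\operatorname{vol}_pX_\varepsilon(\mathcal W)=O(\varepsilon^s)$ along $\varepsilon=2^{-k}$.*

**Proof.** Draw $\mathcal V$ uniformly from the $m$-dimensional subspaces that contain $\eta$. Then draw $u$ uniformly from the unit vectors of $\mathcal V$ with $u'\eta>0$, and set $\mathcal W=\mathcal V\cap u^\perp$.

This law of $\mathcal W$ has the same null sets as the uniform law. Indeed, both are invariant under the orthogonal maps that fix $\eta$. The orbits of these maps are the level sets of $\operatorname{dist}(\eta,\mathcal W)$, and this distance has a positive density on $(0,1)$ under both laws.

Fix $\mathcal V$ and $z\in\mathcal V^\perp$, and identify $z+\mathcal V$ with $\mathbb R^m$. Let $\mathcal E_z$ be the section of $\mathcal E\cap\{\|y\|\le R\}$. Call $y\in\mathcal E_z$ *heavy* if the closed ball of radius $\varepsilon$ about $y$ meets $\mathcal E_z$ in volume at least $\varepsilon^{2m}$.

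A maximal $\varepsilon$-separated set of non-heavy points has at most $(3R/\varepsilon)^m$ elements, and their balls cover all the non-heavy points. These points therefore have total volume at most $(3R\varepsilon)^m$.

If $y\in\mathcal E_z$ satisfies (A.3) for the direction $u$, and $y^*$ is heavy, then
$$
u'(y^*-y)\le2\varepsilon.\tag{A.4}
$$
Otherwise the part of $\mathcal E_z$ within $\varepsilon$ of $y^*$ would contradict (A.3).

Let $\mathcal S$ be the set of pairs $(y,v)\in\mathbb R^m\times\mathbb R^m$ such that $y$ is heavy, $1\le\|v\|\le2$, and $y$ satisfies (A.3) for the direction $v/\|v\|$. Take two pairs $(y,v)$ and $(y^*,v^*)$ in $\mathcal S$ with $y+v=y^*+v^*$. Put $e=y-y^*$, so that $v=v^*-e$. Applying (A.4) to each pair gives
$$
v^{*\prime}e\le4\varepsilon,\qquad\|e\|^2-v^{*\prime}e\le4\varepsilon.
$$
Hence $\|e\|^2\le8\varepsilon$ and $|v^{*\prime}e|\le4\varepsilon$.

So, for a given value of $y+v$, the point $y$ lies in a ball of radius $(8\varepsilon)^{1/2}$ and in a slab of width at most $8\varepsilon$. Their intersection has volume at most $C\varepsilon^{(m+1)/2}$. The map $(y,v)\mapsto(y,y+v)$ preserves volume, and $\|y+v\|\le R+2$. Thus
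$$
\operatorname{vol}_{2m}\mathcal S\le CR^m\varepsilon^{(m+1)/2}.
$$

Write $v$ in polar coordinates and add the non-heavy points, noting that $m\ge(m+1)/2$. The section of $X_\varepsilon$ then has volume at most $CR^m\varepsilon^{(m+1)/2}$ on average over $u$. Integrating over $\|z\|\le R$ and averaging over $\mathcal V$, we obtain
$$
E\operatorname{vol}_pX_\varepsilon(\mathcal W)\le CR^p\varepsilon^{(m+1)/2}.
$$
For each rational $s<(m+1)/2$, the sum $\sum_{k\ge2}2^{ks}\operatorname{vol}_pX_{2^{-k}}(\mathcal W)$ therefore has a finite mean, and so is finite almost surely. $\square$

**Proof of Theorem 1.** Let $\mathcal Z$ consist of the subspaces that contain $\eta$, together with the exceptional sets of Lemma 1 for $\eta$ and $-\eta$.

Suppose that $Y\in\mathcal E\setminus X_\varepsilon(\mathcal W)$, $\|Y\|\le R$ and $\|a\|\le R$. Map the set in (A.3), taken at $y=Y$, by $w\mapsto b=a+B^{-1}w$. Since $\|B\|\le1$, the image has volume at least $\varepsilon^{2m}$. On the image, $y_0+Bb\in\mathcal E$ and $\|b\|\le3R/\nu$, and $b_1\ge a_1+\varepsilon$ by (A.1).

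For $x>0$ the numerator of (A.2) is at most $e^{xa_1}$. Restricting the denominator to the image gives
$$
G(\theta+\sigma x)\le(2\pi)^{m/2}\exp\Big(-x\varepsilon+2mR+\frac{9R^2}{2\nu^2}\Big).
$$
This is less than $\alpha/2$ at $x=C_1R^2/(\nu^2\varepsilon)$, where $C_1$ depends only on $m$ and $\alpha$. The density of $Y$ is at most one, so
$$
P\big(\nu^2L_+>C_1R^2/\varepsilon,\ Y\in\mathcal E\big)\le\operatorname{vol}_pX_\varepsilon(\mathcal W)+P(\|Y\|>R)+P(\|a\|>R).
$$

The last two terms are smaller than any power of $\varepsilon$. Apply Lemma 1 with an exponent between $s$ and $(m+1)/2=1+q/2$. Since $R$ is logarithmic in $1/\varepsilon$,
$$
P(L>x,\ Y\in\mathcal E)\le C(\nu^2x)^{-s}\qquad(x>0).\tag{A.5}
$$
Here $C$ depends on $F$ only through $\mathcal W$. As $s<1+q/2$ is arbitrary, the moment bounds follow. $\square$

The lower bounds use a two-point argument at a distant value of the parameter. Fix $\beta$, and let $Q$ be the law of $(Y,U)$ given $Y\in\mathcal E$.

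**Lemma 2.** *Let $v$ be a unit vector with $\sup_{y\in\mathcal E}v'y<\infty$. Put*
$$
\Delta=\sup_{y\in\mathcal E}v'y-v'Y,\qquad\kappa=\|(I-F'F)^{-1/2}F'v\|.
$$
*Suppose that, for some $k\ge1$ and $s>0$, $k^{-1}\delta^s\le Q(\Delta\le\delta)\le k\delta^s$ whenever $0<\delta\le1/k$. There are $c_0,C_0>0$, depending only on $k,s,\alpha$, such that every valid $J$ satisfies*
$$
Q\big(|J|\ge c_0x|\eta'v|,\ \Delta\le C_0/x\big)\ge c_0x^{-s}\qquad\text{whenever }x\ge k\text{ and }x\kappa\le c_0.
$$

**Proof.** Let $Q_x$ have density $e^{-x\Delta}/M_x$ with respect to $Q$, where $M_x=E_Qe^{-x\Delta}$.

Under $Q_x$, the law of $Y$ is its conditional law given $Y\in\mathcal E$ at the parameter $\beta+xv$. At any parameter $\tilde\beta$, the law of $U$ given $Y$ is $N(F'(Y-\tilde\beta),I-F'F)$. Hence $Q_x$ is within total variation distance $x\kappa$ of the conditional law of $(Y,U)$ at $\beta+xv$. By validity,
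$$
Q_x(\theta+x\eta'v\in J)\ge1-\alpha-x\kappa.\tag{A.6}
$$

For $x\ge k$, the hypothesis gives $M_x\ge(ek)^{-1}x^{-s}$. It also gives
$$
E_Q(x\Delta e^{-x\Delta})\le2E_Qe^{-x\Delta/2}\le Cx^{-s}.
$$
So the mean of $x\Delta$ under $Q_x$ is at most a constant $C_2$.

For $0<t\le1$, the density of $Q_{(1+t)x}$ with respect to $Q_x$ is at least $e^{-tx\Delta}\ge1-tx\Delta$. These two laws are therefore within distance $tC_2$.

Apply (A.6) at $x$ and at $(1+t)x$, and apply Markov's inequality to $x\Delta$. Consider the event that $J$ contains both $\theta+x\eta'v$ and $\theta+(1+t)x\eta'v$, and that $\Delta\le C_0/x$. Its $Q_x$-probability is at least
$$
1-2\alpha-3x\kappa-tC_2-C_2/C_0.
$$
This exceeds $(1-2\alpha)/2$ when $t$, $c_0$ and $1/C_0$ are small. On the event, $|J|\ge tx|\eta'v|$. Since $Q\ge M_xQ_x$ as measures, the lemma follows. $\square$

**Lemma 3.** *In the original coordinates, let $r=|\mathcal P|\ge1$, $y=Y_{\mathcal P}$, and $S=\{(\Sigma_0)_{\mathcal P\mathcal P}\}^{-1}$. The event $\{Y\in\mathcal E_0\}$ depends only on $y$. It is contained in the ellipsoid $\{y'Sy\le r\ell\}$, and coincides with it near some boundary point $y^*$.*

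**Proof.** Minimizing over the unpenalized coordinates turns the quadratic form in (2.2) and (2.3) into $(b-y)'S(b-y)$, with $b\in\mathbb R^r$. The BIC of $b=0$ is $y'Sy$, and the BIC at $\lambda=0$ is at most $r\ell$. This gives the containment.

Let $y^*$ maximize $\prod_jy_j$ over the positive part of the ellipsoid, as in the diagonal scaling of Marshall and Olkin (1968). The Lagrange conditions give $y_j^*(Sy^*)_j=\ell$ for every $j$. The optimality conditions for (2.2) then show that the solution path at $y^*$ is
$$
b_\lambda=(1-\lambda/\ell)_+\,y^*.
$$

Choose $\delta>0$ so that $(b-y)'S(b-y)>y'Sy-\ell$ for all $\|b\|\le\delta$ and all $y$ near $y^*$. For such $y$, $b_\lambda=0$ when $\lambda\ge2\ell$. The minimizer of (2.2) is jointly continuous in $(\lambda,y)$, so on $[0,2\ell]$ the path converges uniformly to the displayed path as $y\to y^*$.

Thus, for $y$ close enough to $y^*$, each $b_\lambda$ either has norm at most $\delta$ or has all its coordinates positive. In the first case a nonzero $b_\lambda$ has BIC greater than $y'Sy$. In the second case the BIC is at least $r\ell$. Therefore $b=0$ is selected whenever $y'Sy\le r\ell$. $\square$

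**Proof of Theorem 2.** After standardization, the ellipsoid of Lemma 3 is $\{\|\Pi Y\|\le(r\ell)^{1/2}\}$, where $\Pi$ is the orthogonal projection onto an $r$-dimensional subspace $\mathcal H$. The condition on $\eta$ becomes $\Pi\eta\ne0$.

By Lemma 3, there is a nonempty, relatively open set $\mathcal N$ of unit vectors of $\mathcal H$ with two properties. First, $|\eta'v|\ge c$ on $\mathcal N$. Second, for all $v\in\mathcal N$ and all small $\delta$, the event $\{Y\in\mathcal E_0,\ \Delta\le\delta\}$ is exactly the event that $\Pi Y$ lies in the cap of the ball with apex $(r\ell)^{1/2}v$ and depth $\delta$.

Such a cap has volume of order $\delta^{(r+1)/2}$ and lies within $C\delta^{1/2}$ of its apex. The density of $\Pi Y$ is bounded above and below on the ball. Lemma 2 therefore applies with $s=(r+1)/2$, uniformly over $\mathcal N$.

Consider the matrices $F$ for which $\Pi F$ has rank $q$ and $\ker F'$ meets $\mathcal N$. They form an open set, and it is nonempty because $r\ge q+1$. For such an $F$, the set $\mathcal N\cap\ker F'$ is a nonempty open part of a sphere of dimension $r-q-1$, and $\kappa=0$ on it.

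For large $x$, choose at least $cx^{(r-q-1)/2}$ vectors in this set, at mutual distances at least $Cx^{-1/2}$. If $C$ is large, their caps of depth $C_0/x$ are disjoint. Summing the bounds of Lemma 2 gives
$$
Q(|J|\ge cx)\ge c\,x^{(r-q-1)/2}x^{-(r+1)/2}=c\,x^{-(1+q/2)}.\tag{A.7}
$$
When $q=0$, the same argument applies with all of $\mathcal N$. $\square$

**Proof of Theorem 3.** (a) Condition on $y_0$, and let $f\le\phi$ be the subprobability density of $a_1$ on the event $Y\in\mathcal E$. We may assume that $f$ has positive mass. For $x>0$, let $t_x$ be the smallest $\alpha/2$-quantile of the density proportional to $e^{xt}f(t)$. If $L_+>\sigma x$, then $G(\theta+\sigma x)\ge\alpha/2$, and so $a_1\ge t_x$. Moreover,
$$
e^{xt_x}\int_{t_x}^\infty f(t)\,dt\le\int_{t_x}^\infty e^{xt}f(t)\,dt
=\frac{2-\alpha}{\alpha}\int_{-\infty}^{t_x}e^{xt}f(t)\,dt\le\frac{e^{xt_x}}{\alpha x},
$$
since $2\phi(0)<1$. Hence $P(L_+>x,\ Y\in\mathcal E)\le1/(\alpha x)$, and
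$$
P(L>x,\ Y\in\mathcal E)\le4/(\alpha x).\tag{A.8}
$$

Next, $B=[\Sigma\eta/\sigma,\ F_0]\operatorname{diag}(1,\tau I_q)$. The first factor tends to $[\eta,\ F_0]$, which has full column rank. So $\nu\ge c\tau$ for small $\tau$, while $\mathcal W$ does not depend on $\tau$.

Use (A.8) for $1\le x\le\tau^{-8}$. For larger $x$ use (A.5) with $s=4/3$, which is less than $1+q/2$. Then
$$
E(L\,1_{\{Y\in\mathcal E\}})\le1+\frac{32}\alpha\log\frac1\tau+C\int_{\tau^{-8}}^\infty(\tau^2x)^{-4/3}\,dx.
$$
The last integral equals $3$. Undoing the standardization gives (a).

(b) For small $\tau$, $\kappa\le C\tau$ for every unit vector $v$. The argument for (A.7) can thus use all of $\mathcal N$, which has dimension $r-1$, provided that $x\le c/\tau$. This gives $Q(|J|\ge cx)\ge c/x$ for $C\le x\le c/\tau$. Integration over $x$ proves (b). $\square$

**Proof of Theorem 4.** We use the bound of Hoffman (1952). If $\{w:Aw\le h\}$ is nonempty, the distance to it from any $w_0$ is at most $C\|(Aw_0-h)_+\|$, where $C$ depends only on $A$.

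Write $\mathcal E=\{y:Ay\le h\}$. For $y\in\mathcal E$, let
$$
g(y)=\sup\{u'w:\ w\in\mathcal V,\ y+w\in\mathcal E\}.
$$
By linear programming duality, either $g\equiv\infty$, or $g(y)=\min_i\omega_i'(h-Ay)$. Here the $\omega_i\ge0$ are finitely many vectors for which $v_i=A'\omega_i$ has projection $u$ on $\mathcal V$.

In the second case, $F'v_i=0$ and $\eta'v_i>0$. Also $v_i'y\le\omega_i'h$ on $\mathcal E$, so $v_i$ attains its maximum on an unprotected face $\Phi_i$. Hoffman's bound gives
$$
\min_i\operatorname{dist}(y,\Phi_i)\le Cg(y)\qquad(y\in\mathcal E).\tag{A.9}
$$

*Upper bound.* Let $Y\in\mathcal E$ and $\delta=\min\{g(Y),1\}$. By Hoffman's bound, there is a $w\in\mathcal V$ with $Y+w\in\mathcal E$, $u'w\ge\delta$ and $\|w\|\le C$. Put $a^*=a+B^{-1}w$.

The map $b\mapsto(b+a^*)/2$ has Jacobian $2^{-m}$. By convexity, it sends the region of integration in the numerator of (A.2) into that of the denominator. On this region it raises $b_1$ by at least $\delta/2$, by (A.1), and it multiplies $\phi_m$ by at least $\exp(-\|a^*\|^2/4)$. Hence
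$$
G(\theta+\sigma x)\le2^m\exp(\|a^*\|^2/4-x\delta/2),\qquad\text{so}\qquad L_+\le C(1+\|a\|^2)/\delta.
$$
If $g\equiv\infty$, all moments of $L_+$ are finite. When $d=\infty$, this is the case for both $\eta$ and $-\eta$.

Otherwise, let $\zeta_i$ be the displacement of $Y$ from the affine hull of $\Phi_i$. It is a nondegenerate normal vector of dimension at least $d$. Apart from an event whose probability is exponentially small in $x$, (A.9) shows that $L_+>x$ implies
$$
\|\zeta_i\|\le C(1+\|a\|^2)/x\le1\qquad\text{for some }i.
$$
Write $a$ as a linear function of $\zeta_i$ plus an independent normal vector $a^{(i)}$. The last display then implies $\|\zeta_i\|\le C(1+\|a^{(i)}\|^2)/x$. Conditioning on $a^{(i)}$ shows that this has probability $O(x^{-d})$.

*Lower bound.* Let the unit vector $v$ define an unprotected face $\Phi$ of codimension $d$, so that $\kappa=0$. Hoffman's bound gives $Q(\Delta\le\delta)\le C\delta^d$.

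For the reverse inequality, consider the points $(1-\delta)y+\delta\tilde y$, with $y$ in a fixed relative ball of $\Phi$ and $\tilde y$ in a fixed ball inside $\mathcal E$. For $\delta\le1/2$, they form a bounded subset of $\mathcal E$ of volume at least $c\delta^d$, on which $\Delta\le C\delta$. Lemma 2 now applies with $s=d$.

*Range of $d$.* Suppose that $d<\infty$. Replacing $\eta$ by $-\eta$ if necessary, take an unprotected face whose vector $v$ has $\eta'v>0$. The projection of $v$ on $\mathcal V$ is a positive multiple of $u$, so $g$ is finite.

Every $y\in\mathcal E$ can be moved along $\mathcal V$ to a point where $g=0$, and by (A.9) that point lies in some $\Phi_i$. Thus $\mathcal E\subset\bigcup_i(\Phi_i+\mathcal V)$. As $\mathcal E$ has interior points, some $\Phi_i$ has codimension at most $q+1$.

Finally, the normals to a face of codimension at most $q$ lie in a subspace of dimension at most $q$. For almost every $F$, each of these finitely many subspaces meets $\ker F'$ only at zero. Then $d\ge q+1$. $\square$
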